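\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem*{assmDa}{Assumption Da}
\newtheorem*{assmDb}{Assumption Db}
\newtheorem*{assmK}{Assumption K0}
\newtheorem*{assmH}{Assumption H0}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hpsi}{\widehat{\psi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\LS}{LS}
\DeclareMathOperator{\HDR}{HDR}

\title{A short proof of the risk expansions for kernel estimators of
multivariate level sets and highest density regions}
\author{Claude}
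\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the kernel plug-in estimator of a highest density region in $\RR^d$,
$d\ge2$. Doss and Weng (2018) found the leading term of its
symmetric-difference risk. We prove their theorem from the Markov and Chebyshev
inequalities, the central limit theorem at two points, and a change of
variables. The estimated level is located by monotonicity, so no uniform bound
on the estimator or its gradient is needed. The proof also gives more. The
kernel need not be smooth or of VC type, the bandwidth matrices need only
satisfy $H\to0$ and $n|H|^{1/2}\to\infty$, and the expansion holds in $L^1$ for
the loss itself. The expansion at a fixed level follows from the same argument.
\end{abstract}

\tableofcontents

\section{Introduction}

The regions on which a density is large serve as Bayesian credible regions, as
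acceptance regions in novelty detection, and as clusters. Let $X_1,\dots,X_n$
be independent with density $f$ on $\RR^d$. Given a kernel $K$ and a symmetric
positive definite bandwidth matrix $H$, the kernel density estimator (KDE) is
\[
  \hf(x):=\frac1{n|H|^{1/2}}\sum_{i=1}^nK\bigl(H^{-1/2}(x-X_i)\bigr).
\]
Put $\cL(y):=\{f\ge y\}$ and $\hL(y):=\{\hf\ge y\}$. In \emph{level set} (LS)
estimation a level $c>0$ is given, and $\hL(c)$ estimates $\cL(c)$. In
\emph{highest density region} (HDR) estimation \citep{Hyndman} a probability
$\tau\in(0,1)$ is given, and $\hL(\hf_\tau)$ estimates $\cL(f_\tau)$, where
\begin{equation}\label{eq:levels}
  f_\tau:=\inf\Bigl\{y>0:\int_{\cL(y)}f\le1-\tau\Bigr\},\qquad
  \hf_\tau:=\inf\Bigl\{y>0:\int_{\hL(y)}\hf\le1-\tau\Bigr\}.
\end{equation}
The second problem is the harder one, since $\hf_\tau$ depends implicitly on
the whole function $\hf$.

Rates of convergence for LS estimation were obtained by \citet{Polonik},
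\citet{Tsybakov} and \citet{RV}, among others. \citet{Cadre} found the limit in
probability of the rescaled symmetric difference for an undersmoothed KDE, in
both problems; see also \citet{CPP}. \citet{MP} proved asymptotic normality at
a fixed level. More recently, \citet{Ohn} has given minimax rates for conformal
HDRs with covariates.

To choose a bandwidth one wants an expansion of the expected loss that retains
the bias. \citet{SW} gave one for HDRs when $d=1$, and \citet{Qiao} gave one
for LS estimation in any dimension. The HDR expansion for $d\ge2$ is the main
theorem of \citet[Theorem~2.2]{DW}. Their proof, the only one we know of,
linearizes $\hf_\tau$ as a functional of $\hf$. It controls the remainder by
empirical process bounds for $\hf$ and $\nabla\hf$.

In this paper we avoid that linearization. We prove one law of large numbers
for the mass that $\hL(c_n)$ gains and loses relative to $\cL(c)$, where $c_n$
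is a possibly random level near $c$, and we use it twice. At deterministic
levels it determines the sign of $\int_{\hL(c_n)}\hf-(1-\tau)$, and so tells us
on which side of $c_n$ the level $\hf_\tau$ lies. At $c_n=\hf_\tau$ it gives
the theorem. The closest earlier argument is that of \citet{Cadre}, to which we
return in the Discussion.

Section~\ref{sec:results} contains the assumptions and the theorems, and
Section~\ref{sec:discussion} compares the proof with earlier ones. In
Appendix~\ref{app:main} the theorems are deduced from three lemmas, which are
proved in Appendix~\ref{app:intermediate}. Appendix~\ref{app:additional} holds
the change of variables and an example concerning the assumptions.

\section{Asymptotic risk results}\label{sec:results}

\subsection{Notation}

The level of interest is always called $c$, so $c=f_\tau$ in the HDR problem.
We write
\[
  \cL:=\cL(c),\qquad \beta:=\{f=c\},\qquad U_a:=\{|f-c|\le a\}.
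\]
Lebesgue measure is $\lambda$, and $(d-1)$-dimensional Hausdorff measure is
$\cH$. We set $d\mu:=f\,d\lambda$ on $\RR^d$ and $d\nu:=d\cH/\|\nabla f\|$ on
$\beta$. The loss of an estimate $A$ of $\cL$ is $\mu(\cL\Delta A)$, where
$\Delta$ is the symmetric difference. Let $R(K):=\int K^2$,
$z_+:=\max(z,0)$, and
\[
  \sigma:=(n|H|^{1/2})^{-1/2},\qquad r:=\sigma+\tr H .
\]
These are the orders of the standard deviation and of the total error of
$\hf(x)$; their dependence on $n$ is suppressed. Finally, $N$ is a standard
normal variable, with density $\phi$ and distribution function $\Phi$.

\subsection{Assumptions}\label{subsec:assumptions}

\begin{assmDa}
The density $f$ is bounded, $d\ge2$, $c>0$, and $\cL\neq\emptyset$. Moreover:
\begin{enumerate}
\item for some $a\in(0,c)$, the set $U_a$ is compact and has an open
neighborhood on which $f$ is $C^2$ with $\nabla f\ne0$;
\item the boundary $\partial\cL$ is contained in $\beta$.
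\end{enumerate}
\end{assmDa}

\begin{assmDb}
Assumption Da holds with $c=f_\tau$, and $f$ is $C^2$ on $\RR^d$ with bounded
second derivatives.
\end{assmDb}

\begin{assmK}
The kernel $K$ is a bounded density with $\int zK(z)\,dz=0$ and
$\int zz^\top K(z)\,dz=\mu_2(K)I$, where $\mu_2(K)<\infty$.
\end{assmK}

\begin{assmH}
The matrices $H=H_n$ satisfy $H\to0$ and $n|H|^{1/2}\to\infty$; that is,
$r\to0$.
\end{assmH}

These follow from the hypotheses D1b, D2, K and H of the HDR theorem of
\citet{DW}. This is immediate for K0 and H0. As for Db, their density is
bounded and $C^2$ with bounded second derivatives, and $\nabla f\neq0$ on a
band $U_a$ lying within a bounded distance of the compact set $\beta$.
Continuity makes $U_a$ closed and gives $\partial\cL\subset\beta$. Also
$y\mapsto\mu(\cL(y))$ is left continuous and tends to $1$ as $y\downarrow0$, so
$f_\tau>0$ and $\mu(\cL)\ge1-\tau>0$. Thus Db holds after decreasing $a$.

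In the same way, every continuous density satisfying the hypotheses D1a and D2
of their LS theorem satisfies Da. Continuity is not listed among those
hypotheses, but their proof uses $\|\EE\hf-f\|_\infty\to0$, which forces it.
Part~2 of Da is a weaker substitute, which forbids $f$ to jump across the level
$c$. Without it the LS expansion is false; see Appendix~\ref{subsec:jump}.

\subsection{Asymptotic risk expansions}

We keep the coefficients of \citet{DW}. Let
$\gamma(m):=2\phi(m)+2\Phi(m)m-m$ and
\[
  D_1(x,H):=\tfrac12\mu_2(K)\tr\bigl(H\nabla^2f(x)\bigr),\quad
  A_x:=-\frac{\|\nabla f(x)\|}{\sqrt{R(K)c}},\quad
  B_x(H):=-\frac{D_1(x,H)}{\sigma\sqrt{R(K)c}} .
\]

\begin{theorem}\label{thm:ls}
Under Assumptions Da, K0 and H0,
\[
  \EE\bigl|\mu\{\cL\Delta\hL(c)\}-\LS(H)\bigr|=o(r),\qquad\text{where}\quad
  \LS(H):=c\sigma\int_\beta\frac{\gamma(B_x(H))}{-A_x}\,d\cH(x).
\]
In particular, $\EE\,\mu\{\cL\Delta\hL(c)\}=\LS(H)+o(r)$.
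\end{theorem}

When the level is estimated, the bias $D_1$ is shifted by a constant.

\begin{theorem}\label{thm:hdr}
Under Assumptions Db, K0 and H0, with $c=f_\tau$,
\[
  \EE\bigl|\mu\{\cL\Delta\hL(\hf_\tau)\}-\HDR(H)\bigr|=o(r),
  \qquad\text{where}\quad
  \HDR(H):=c\sigma\int_\beta\frac{\gamma(C_x(H))}{-A_x}\,d\cH(x),
\]
$C_x(H):=B_x(H)+D_2(H)/(\sigma\sqrt{R(K)c})$, and
\[
  D_2(H):=\frac1{\nu(\beta)}\Bigl\{\int_\beta D_1(x,H)\,d\nu(x)
  +\frac1c\int_{\cL}D_1(x,H)\,dx\Bigr\}.
\]
In particular,
\[
  \EE\,\mu\{\cL(f_\tau)\Delta\hL(\hf_\tau)\}
  =\HDR(H)+o\bigl\{(n|H|^{1/2})^{-1/2}+\tr H\bigr\}.
\]
\end{theorem}

The last display is Theorem~2.2 of \citet{DW}. Since every bandwidth sequence
with $r\to0$ is allowed, uniformity in the bandwidth is automatic.

\begin{corollary}\label{cor:uniform}
For any sequence $\varepsilon_n\to0$, the remainders in Theorems~\ref{thm:ls}
and~\ref{thm:hdr} are $o(r)$ uniformly over the matrices $H$ for which
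$r\le\varepsilon_n$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The proof of the HDR expansion in \citet{DW} follows the plan of \citet{SW}. It
localizes to a shrinking tube around $\beta$ by the uniform exponential bounds
of \citet{GG}. It then expands $\hf_\tau$ with a remainder involving
$\|\nabla\hf-\nabla f\|_\infty$, estimates the mean and variance of $\hf_\tau$,
localizes a second time, and applies the Berry--Esseen theorem on a slowly
growing window. Two observations replace these steps here. First, a point at
which $|f-c|=rt$ is misclassified with probability $O(t^{-2})$. This bound is
integrable at infinity, so pointwise limits suffice and no rates are needed.
Second, $\hf_\tau$ is the crossing point of a monotone function, so both its
limit and its tails can be read from that function at one deterministic level
at a time.

Several ingredients are borrowed. \citet{Cadre} treats the two halves of the
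symmetric difference through their means and variances, and subtracts them to
control the probability content of the estimated set. We do the same. His
results concern convergence in probability with negligible bias, and his proofs
use uniform convergence of the KDE and quantitative normal approximations.
Integrating a pointwise deviation bound against a margin condition is the
method of \citet{AT} and \citet{RV}. Inverting a monotone estimating equation
is classical for quantiles; see \citet{Ghosh} and \citet[Lemma~5.10]{vdV}. The
reading of the leading term as an absolute normal moment is in \citet{Qiao},
and goes back to \citet{DG} for the $L^1$ error of a KDE. What we add is the
combination of these ideas into a limit theorem for random levels, together
with the elementary tail bound for $\hf_\tau$ that makes it applicable.

We close with two limits of the method.
\begin{enumerate}[label=(\Alph*).,leftmargin=*]
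\item (Dimension one) The condition $d\ge2$ enters only through the fact that
$\nu$ has no atoms. When $d=1$ the noise does not average out over $\beta$,
which accounts for the extra variance terms in \citet{SW}.
\item (Remainders) The argument gives no rate for the $o(r)$ term. We do not
address the rates for bandwidth selectors in Section~3 of \citet{DW}, which
assume more smoothness.
\end{enumerate}

\appendix

\section{Proof of main results}\label{app:main}

Assumptions Da, K0 and H0 are in force in all the lemmas. The letter $C$
denotes a constant that may change from line to line. Inequalities are asserted
for all $n\ge n_0$, and neither $C$ nor $n_0$ depends on the variables $x,t,u$.
Write
\[
  \bar f:=\EE\hf,\qquad \xi:=\hf-\bar f,\qquad g:=\hf-f .
\]

\subsection{Proof of Theorem~\ref{thm:hdr}}

It is enough to show that every subsequence has a further subsequence along
which the conclusion holds. Since $\sigma/r$ and $H/r$ are bounded, we may
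therefore assume, here and in Appendix~\ref{app:intermediate}, that
\[
  \sigma/r\to\rho\in[0,1]\qquad\text{and}\qquad H/r\to M .
\]
Put $b(x):=D_1(x,M)$, $s_*:=D_2(M)$, and
$Z_x:=b(x)+\rho\sqrt{R(K)c}\,N$. Because $\gamma(m)=\EE|N-m|$,
\[
  \HDR(H)=c\int_\beta\EE\bigl|\sigma\sqrt{R(K)c}\,N+D_1(x,H)-D_2(H)\bigr|\,d\nu(x).
\]
As $D_1$ and $D_2$ are linear in $H$, it follows that
\begin{equation}\label{eq:target}
  \frac{\HDR(H)}r\to c\int_\beta\EE|Z_x-s_*|\,d\nu(x).
\end{equation}

The first lemma collects standard facts about the KDE.

\begin{lemma}\label{lem:kde}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\sup_x\EE\xi(x)^2\le Cr^2$ and $\EE\|\xi\|_2^2\le Cr^2$.
\item $(\bar f-f)/r\to b$ uniformly on any compact set near which $f$ is $C^2$.
Under Assumption Db, also $\|\bar f-f\|_\infty\le Cr$.
\item If $x_n\to x$ and $x_n'\to x'$, where $x\neq x'$ are points of $\beta$,
then $(g(x_n),g(x_n'))/r$ converges in distribution to a pair of independent
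variables with the laws of $Z_x$ and $Z_{x'}$.
\end{enumerate}
\end{lemma}

Say that random levels $c_n$, which may depend on the sample in any way,
\emph{have offset} $s\in\RR$ if
\begin{equation}\label{eq:offset}
  \frac{c_n-c}r\to s\ \text{ in probability},\qquad
  P(|c_n-c|>u)\le\frac{Cr^2}{u^2}\ \text{ for }0<u\le\frac a2 .
\end{equation}
For instance, the deterministic levels $c+sr$ have offset $s$. The next lemma
is the law of large numbers mentioned in the Introduction.

\begin{lemma}\label{lem:lln}
If the levels $c_n$ have offset $s$, then in $L^1(P)$
\begin{align}
  r^{-1}\mu\{\cL\setminus\hL(c_n)\}&\to c\int_\beta\EE(s-Z_x)_+\,d\nu(x),
  \label{eq:lost}\\
  r^{-1}\mu\{\hL(c_n)\setminus\cL\}&\to c\int_\beta\EE(Z_x-s)_+\,d\nu(x).
  \label{eq:gained}
\end{align}
\end{lemma}

The difference of these two limits, at deterministic levels, locates
$\hf_\tau$.

\begin{lemma}\label{lem:level}
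Under Assumption Db, the levels $\hf_\tau$ have offset $s_*$.
\end{lemma}

Now take $c_n=\hf_\tau$ and add \eqref{eq:lost} to \eqref{eq:gained}. This
shows that $r^{-1}\mu\{\cL\Delta\hL(\hf_\tau)\}$ converges in $L^1(P)$ to the
limit in \eqref{eq:target}, which proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:ls}}

Pass to a subsequence as above. The computation leading to \eqref{eq:target},
with $D_2$ omitted, gives $\LS(H)/r\to c\int_\beta\EE|Z_x|\,d\nu(x)$. Add
\eqref{eq:lost} to \eqref{eq:gained} with $c_n=c$ and $s=0$.\qed

\subsection{Proof of Corollary~\ref{cor:uniform}}

Otherwise there are, along a subsequence, matrices $H_n$ with
$r\le\varepsilon_n$ for which the remainder divided by $r$ stays away from
zero. Completing them to a sequence satisfying H0 contradicts the theorem in
question.\qed

\section{Additional results and proofs}\label{app:additional}

\subsection{Coordinates near the level set}

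We use the value of $f$ as a coordinate, by the usual gradient flow
construction \citep[proof of Theorem~3.1]{Milnor}.

\begin{lemma}\label{lem:coords}
The measure $\nu$ is finite, nonzero and has no atoms. There are a
homeomorphism $(x,t)\mapsto x^t$ from $\beta\times[-a,a]$ onto $U_a$ and a
continuous function $J>0$ such that $x^0=x$, $f(x^t)=c+t$, $J(x,0)=c$, and in
these coordinates
\[
  d\mu=J(x,t)\,dt\,d\nu(x).
\]
In particular $\lambda(\beta)=0$, and there is $\kappa>0$ such that
\begin{equation}\label{eq:margin}
  \kappa|I|\le\mu\{f\in I\}\le C|I|
  \qquad\text{for all intervals }I\subset[c-a,c+a].
\end{equation}
\end{lemma}

\begin{proof}
The set $\cL$ is nonempty and has finite volume, so
$\emptyset\ne\partial\cL\subset\beta$. Thus $\beta$ is a nonempty compact $C^2$
manifold of dimension $d-1\ge1$, which gives the claims about $\nu$.

Let $y\mapsto y^t$ be the flow of the vector field $\nabla f/\|\nabla f\|^2$,
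which is $C^1$ near $U_a$. Along it $f$ increases at unit speed. Since $U_a$ is
compact, each trajectory in $U_a$ continues in both directions until $f$
reaches $c\pm a$. Hence $(x,t)\mapsto x^t$ is a $C^1$ bijection with $C^1$
inverse $y\mapsto(y^{c-f(y)},f(y)-c)$. Its Jacobian $j(x,t)$ relative to
$dt\,d\cH(x)$ is continuous and positive. Moreover
$j(x,0)=1/\|\nabla f(x)\|$, since the field is normal to $\beta$ and has that
length. Take $J(x,t):=(c+t)\,j(x,t)\,\|\nabla f(x)\|$. By compactness $J$ lies
between two positive constants, which gives \eqref{eq:margin}.
\end{proof}

\subsection{A density that jumps across the level}\label{subsec:jump}

This example is not used in the proofs. It shows that part~2 of Assumption Da
cannot be dropped from Theorem~\ref{thm:ls}. Let $f_1\ge0$ be smooth and
radial, with integral $1/2$, supported on the closed unit ball, and with
$\nabla f_1(x)\ne0$ for $0<\|x\|<1$. Put $c:=f_1(0)/2$, let $Q$ be a closed
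cube of volume $1/(3c)$ disjoint from that ball, and set
$f:=f_1+\frac32c\,\mathbf 1_Q$. Then $U_{c/4}$ is a compact annulus, so part~1
of Da holds, as do D1a and D2 of \citet{DW}.

Take $K(z)\propto(1-\|z\|^2)_+^2$ and $H=h^2I$ with $h=n^{-1/(d+4)}$, so that
$r$ and $\LS(H)$ are $O(h^2)$. Choose $\varepsilon>0$ with
$\int_{\{z_1\le\varepsilon\}}K\le3/5$. For large $n$, every $x\in Q$ within
$\varepsilon h$ of $\partial Q$ has $\bar f(x)\le9c/10$. By Chebyshev's
inequality, such a point lies in $\cL\setminus\hL(c)$ with probability at least
$1/2$. The risk is therefore at least a constant times $h$, and the expansion
fails.

\section{Proof of intermediate results}\label{app:intermediate}

\begin{proof}[Proof of Lemma~\ref{lem:kde}]
The function $\bar f(x)=\int K(z)f(x-H^{1/2}z)\,dz$ is a density bounded by
$\|f\|_\infty$. With $w:=H^{-1/2}(x'-x)$,
\begin{equation}\label{eq:cov}
  \sigma^{-2}\Cov\bigl(\xi(x),\xi(x')\bigr)
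  =\int K(z)K(z+w)f(x-H^{1/2}z)\,dz-|H|^{1/2}\bar f(x)\bar f(x').
\end{equation}

(a) Taking $x'=x$ gives $\EE\xi(x)^2\le\|K\|_\infty\sigma^2\bar f(x)$. Take the
supremum or the integral over $x$.

(b) By Taylor's theorem for small $v$, and boundedness of $f$ for the other
$v$, there is a bounded function $\omega$ with $\omega(0+)=0$ such that
\[
  \bigl|f(x+v)-f(x)-v^\top\nabla f(x)-\tfrac12v^\top\nabla^2f(x)v\bigr|
  \le\omega(\|v\|)\|v\|^2
\]
for all $x$ in the compact set and all $v\in\RR^d$. Put $v=-H^{1/2}z$, so that
$\|v\|^2\le r\|z\|^2$, and integrate against $K$. By dominated convergence,
\[
  |\bar f(x)-f(x)-D_1(x,H)|\le r\int\omega(\|H^{1/2}z\|)\|z\|^2K(z)\,dz=o(r).
\]
Under Db we have $|f(x+v)-f(x)-v^\top\nabla f(x)|\le C\|v\|^2$ for all $x$ and
$v$, and the same integration gives $\|\bar f-f\|_\infty\le Cr$.

(c) The last term in \eqref{eq:cov} tends to zero uniformly. At $(x_n,x_n)$ and
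at $(x_n',x_n')$ the integral tends to $R(K)c$ by dominated convergence. At
$(x_n,x_n')$ we have $\|w\|\ge\|x_n'-x_n\|/\sqrt r\to\infty$. Since one of $z$
and $z+w$ has norm at least $\|w\|/2$, the integral is then at most
\[
  2\|f\|_\infty\|K\|_\infty\int_{\|z\|\ge\|w\|/2}K(z)\,dz\to0 .
\]
So the covariance matrix of $(\xi(x_n),\xi(x_n'))/\sigma$ tends to
$R(K)c\,I_2$. This vector is a sum of $n$ independent centered vectors whose
entries are bounded by $\|K\|_\infty\sigma\to0$. By the Lindeberg--Feller
theorem it converges in distribution to $N(0,R(K)c\,I_2)$. Now write
$g/r=(\sigma/r)(\xi/\sigma)+(\bar f-f)/r$ and apply (b) on $U_a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
\emph{Points outside $U_a$.} The compact set $U_{a/2}$ lies in the interior of
$U_a$. So there is $\eta>0$ such that a ball of radius $\eta$ centered at any
$x\notin U_a$ misses $U_{a/2}$, and hence misses $\partial\cL$. Being
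connected, such a ball lies in $\{f>c+a/2\}$ or in $\{f<c-a/2\}$. Since $f$ is
bounded and $\int_{\|H^{1/2}z\|\ge\eta}K(z)\,dz\to0$, we get
\[
  \bar f\ge c+a/3\ \text{ on }\cL\setminus U_a,\qquad
  \bar f\le c-a/3\ \text{ on }\RR^d\setminus(\cL\cup U_a).
\]
Thus $x\notin U_a$ can belong to $\cL\Delta\hL(c_n)$ only if $|\xi(x)|\ge a/6$
or $|c_n-c|>a/6$. By Lemma~\ref{lem:kde}(a) and \eqref{eq:offset}, this has
probability at most $Cr^2$. These points therefore contribute $O(r)$ in
$L^1(P)$ to the left sides of \eqref{eq:lost} and \eqref{eq:gained}.

\emph{Points in $U_a$.} Since $\hf(x^{rt})=c+rt+g(x^{rt})$,
Lemma~\ref{lem:coords} gives
\begin{equation}\label{eq:layer}
  r^{-1}\mu\{(U_a\cap\cL)\setminus\hL(c_n)\}
  =\int_\beta\int_0^{a/r}I_n(x,t)\,J(x,rt)\,dt\,d\nu(x),
\end{equation}
where $I_n(x,t)$ is the indicator of the event $c_n-c-g(x^{rt})>rt$. On $U_a$
we have $\EE g^2\le Cr^2$ by Lemma~\ref{lem:kde}(a),(b). Together with
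\eqref{eq:offset} this yields, for $0<t\le a/r$,
\[
  \EE I_n(x,t)\le P\bigl(|g(x^{rt})|\ge rt/2\bigr)+P\bigl(|c_n-c|>rt/2\bigr)
  \le C/t^2 .
\]
Hence, for fixed $T>0$, the part of \eqref{eq:layer} with $t>T$ has mean at
most $C/T$.

Let $W_{n,T}$ be the part with $t\le T$, and put $p(x,t):=P(s-Z_x>t)$. By
Lemma~\ref{lem:kde}(c) and Slutsky's lemma,
\[
  \EE I_n(x,t)\to p(x,t),\qquad
  \EE\bigl[I_n(x,t)I_n(x',t')\bigr]\to p(x,t)\,p(x',t'),
\]
provided that $x\ne x'$, $t\ne s-b(x)$ and $t'\ne s-b(x')$. (The last two
conditions matter only if $\rho=0$.) The excluded set is null because $\nu$ has
no atoms. Also $J(x,rt)\to c$ boundedly. By Fubini's theorem and bounded
convergence,
\[
  \EE W_{n,T}\to m_T:=c\int_\beta\int_0^Tp(x,t)\,dt\,d\nu(x)
  \qquad\text{and}\qquad\EE W_{n,T}^2\to m_T^2 .
\]
So $W_{n,T}\to m_T$ in $L^2(P)$. As $T\to\infty$, $C/T\to0$ and $m_T$ increases
to the right side of \eqref{eq:lost}. This proves \eqref{eq:lost}. The proof of
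\eqref{eq:gained} is the same, with $J(x,-rt)$ in place of $J(x,rt)$ and with
the event $g(x^{-rt})-(c_n-c)\ge rt$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Since $\mu(\beta)=0$, the map $y\mapsto\mu(\cL(y))$ is continuous at
$c=f_\tau$, so $\mu(\cL)=1-\tau$. The function
\[
  \hpsi(y):=\int_{\hL(y)}\hf-(1-\tau)=\mu(\hL(y))-\mu(\cL)+\int_{\hL(y)}g
\]
is nonincreasing. Hence, by \eqref{eq:levels}, for every $y>0$,
\begin{equation}\label{eq:switch}
  \hpsi(y)\le0\ \Longrightarrow\ \hf_\tau\le y,\qquad
  \hpsi(y)>0\ \Longrightarrow\ \hf_\tau\ge y .
\end{equation}
By Lemma~\ref{lem:kde}(b) and the Cauchy--Schwarz inequality, every measurable
set $S$, random or not, satisfies
\begin{equation}\label{eq:cs}
  \int_S|g|\le Cr\lambda(S)+\lambda(S)^{1/2}\|\xi\|_2 .
\end{equation}

\emph{The limit.} Fix $s\in\RR$, and let $y:=c+sr$ and $S:=\cL\Delta\hL(y)$.
For fixed $\varepsilon>0$ and large $n$ we have
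$S\subset U_{2\varepsilon}\cup\{|\xi|>\varepsilon\}$, so
$\lambda(S)\le\lambda(U_{2\varepsilon})+\|\xi\|_2^2/\varepsilon^2$. Here
$\|\xi\|_2=O_p(r)$, and $\lambda(U_{2\varepsilon})\to0$ as $\varepsilon\to0$.
Thus $\lambda(S)\to0$ in probability, and \eqref{eq:cs} gives
$\int_S|g|=o_p(r)$.

Next, $\int_\cL\hf$ is an average of $n$ independent variables with values in
$[0,1]$, so its variance is at most $1/n=\sigma^2|H|^{1/2}=o(r^2)$. As
$\lambda(\cL)\le1/c$, Lemma~\ref{lem:kde}(b) and bounded convergence give
$r^{-1}\int_\cL(\bar f-f)\to\int_\cL b$. Together these facts show that
$r^{-1}\int_{\hL(y)}g\to\int_\cL b$ in probability. Subtracting \eqref{eq:lost}
from \eqref{eq:gained} at the deterministic levels $c+sr$, we conclude that
\[
  \frac{\hpsi(c+sr)}r\to c\int_\beta(b-s)\,d\nu+\int_\cL b
  =c\,\nu(\beta)\,(s_*-s)\qquad\text{in probability}.
\]
The limit is negative for $s>s_*$ and positive for $s<s_*$. By
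\eqref{eq:switch}, $(\hf_\tau-c)/r\to s_*$ in probability.

\emph{The tail bound.} Let $0<u\le a/2$, let $y$ be $c+u$ or $c-u$, and put
\[
  F:=\{x:|g(x)|\ge|f(x)-y|\ge u/2\},\qquad G:=\int_{\hL(y)}|g| .
\]
Under Db we have $\EE g(x)^2\le Cr^2$ for all $x$. Apply Chebyshev's
inequality, and then use \eqref{eq:margin} on $U_a$ and $|f-y|\ge a/2$ off
$U_a$. This gives
\[
  \EE\mu(F)\le Cr^2\int_{\{|f-y|\ge u/2\}}\frac{d\mu}{(f-y)^2}
  \le Cr^2\Bigl(\int_{u/2}^\infty\frac{dt}{t^2}+\frac4{a^2}\Bigr)
  \le\frac{Cr^2}u .
\]
Since $\hf$ is a density, $\lambda(\hL(y))\le1/y\le2/c$. So $\EE G^2\le Cr^2$
by \eqref{eq:cs} and Lemma~\ref{lem:kde}(a). The definition of $F$ gives
\[
  \cL(y+u/2)\setminus F\ \subset\ \hL(y)\ \subset\ \cL(y-u/2)\cup F .
\]
By the lower bound in \eqref{eq:margin}, it follows that
\begin{align*}
  \hpsi(y)&\le-\kappa u/2+\mu(F)+G&&\text{if }y=c+u,\\
  \hpsi(y)&\ge\phantom{-}\kappa u/2-\mu(F)-G&&\text{if }y=c-u .
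\end{align*}
In view of \eqref{eq:switch}, each of the events $\hf_\tau>c+u$ and
$\hf_\tau<c-u$ forces $\mu(F)+G\ge\kappa u/2$ for the corresponding $y$. By
Markov's inequality, each therefore has probability at most
\[
  \frac{4\,\EE\mu(F)}{\kappa u}+\frac{16\,\EE G^2}{\kappa^2u^2}
  \le\frac{Cr^2}{u^2}. \qedhere
\]
\end{proof}

\end{document}
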